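# Differentially private estimation for data distributed by sorting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Non-randomly distributed data; Differential privacy; Asymptotic efficiency; Minimax rate

**Abstract.** This paper considers $N$ observations that are sorted by a key and cut into $K$ blocks of size $n$, one for each worker machine. Changing one observation can then change every block, so privacy within each worker does not protect the individual. We determine how large $K$ can be if the messages must be differentially private for the pooled data and the estimator must be as efficient as the global one. The answer depends on the notion of privacy, even when the dimension and the privacy budget are fixed. Efficiency is attainable if and only if $K=o(N^{1/2})$ under pure privacy, and if and only if $K=o(N^{2/3})$ under concentrated privacy. Under approximate privacy the threshold is $N^{3/4}$, up to logarithmic factors. Three rounds of communication attain these thresholds, and no number of rounds exceeds them. When the key is a covariate, we also obtain the minimax error for every $K$.

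## 1. Introduction

Large data sets are often stored across many machines, and a common parameter is estimated from summaries that these workers send to a Master. Averaging, one-step and surrogate likelihood methods are efficient when the data are allocated at random (Zhang et al., 2012; Huang and Huo, 2019; Jordan et al., 2019). For non-random allocations, Wang et al. (2021) update an estimate computed from a pilot sample of raw records. Liu et al. (2026) replace this sample by a synthetic one in order to protect privacy, and they leave formal guarantees such as differential privacy for future work.

In the two hardest allocations of Liu et al. (2026), their Cases III and IV, the sample is sorted and cut into equal blocks. The location of a record then depends on the other records. If one person moves from the bottom of the order to the top, every worker loses a record and gains another. The presence of that person can therefore be detected in the reports of machines that never stored the person's data.

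The theory of private distributed estimation does not cover this situation, because it lets one individual affect one worker (Cai et al., 2024; Auddy et al., 2026). In that setting the mean squared error for a fixed dimension and budget is $1/N+K/N^2$ up to logarithms (Auddy et al., 2026), so $K$ may be nearly as large as $N$. That one record can alter every sorted group is known in microaggregation (Soria-Comas et al., 2014). Hu et al. (2024) bound the privacy loss caused by other kinds of data-dependent preprocessing. Raskhodnikova et al. (2026) study graphs, where one node also touches the inputs of all parties. To our knowledge, neither optimal procedures nor lower bounds are known for sorted data.

In this paper we ask how many workers can hold sorted data before privacy and efficiency become incompatible. Adding noise to the local gradients according to their worst-case sensitivity allows about $N^{1/3}$ workers under pure privacy, and about $N^{1/2}$ under concentrated or approximate privacy. We raise these exponents to $1/2$, $2/3$ and $3/4$ with two estimators, the Sliding-Window Estimator (SWE) and the Anchored Sliding-Window Estimator (ASWE). We then prove that all three exponents are optimal among interactive protocols. Sorting thus separates the three standard notions of privacy by powers of $N$ in a regular parametric model. On a single machine, by contrast, pure privacy already permits efficiency (Smith, 2011).

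The remainder of the paper is arranged as follows. Section 2 gives the setup and the two algorithms. Section 3 states the theoretical results, Section 4 applies them to binary regression, and Section 5 concludes. All proofs are in the Appendices.

## 2. The proposed estimation

### 2.1. Problem setup

Let $Z_1,\dots,Z_N$ be independent copies of $Z=(Y,X)$, where $Y$ has conditional density $p(y|x;\theta^*)$ and $\theta^*\in\Theta\subset\mathbb R^d$. As in Liu et al. (2026), the covariate distribution is known. Write $s(z;\theta)=\nabla_\theta\log p(y|x;\theta)$ and $I(\theta)=\mathrm{Var}_\theta\,s(Z;\theta)$. We call $\hat\theta$ *efficient* if it has the expansion of the global maximum likelihood estimator,

$$\hat\theta-\theta^*=I(\theta^*)^{-1}\frac1N\sum_{i=1}^N s(Z_i;\theta^*)+o_P(N^{-1/2}).\tag{1}$$

Each record has a real key $U=u(Z)$ with distribution function $F_\theta$. Case III of Liu et al. (2026) takes $U$ to be a covariate, and Case IV takes $U=Y+X^\top\gamma$. The records are sorted by key, with ties broken by a fixed order on the sample space. Let $N=nK$. Worker $k$ holds the block $(Z_{k1},\dots,Z_{kn})$ of ranks $(k-1)n+1,\dots,kn$.

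A *protocol* is a finite sequence of public messages. Each message is drawn by the Master or by a worker, from a law that depends only on the earlier messages and on the sender's block. The number and length of the messages are unrestricted. The estimator is a function of the transcript $\Pi$, whose law on the data set $D$ is denoted by $Q_D$.

Two pooled data sets are *neighbours* if they differ in one record. We require one of the following conditions for all neighbours $D,D'$ and all events $E$.

- **(P)** Pure privacy: $Q_D(E)\le e^\varepsilon Q_{D'}(E)$.
- **(C)** Zero-concentrated privacy: the Rényi divergences satisfy $\mathrm D_\alpha(Q_D\|Q_{D'})\le\rho\alpha$ for all $\alpha>1$.
- **(A)** Approximate privacy: $Q_D(E)\le e^\varepsilon Q_{D'}(E)+\delta$, where $\delta=N^{-a_0}$.

The constants $\varepsilon,\rho>0$ and $a_0\ge1$ are fixed.

Between neighbours, each block changes by the replacement of at most one record. Apart from at most two blocks, each one either stays the same or *slides*, meaning that it loses a record at one end and gains a record at the other.

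### 2.2. The SWE algorithm

A slide changes a local gradient sum by an amount of order one. We therefore replace this sum by a statistic that is almost equal to it on typical data but is much less sensitive to slides.

Split the score as $s=m+g$, where $m(u;\theta)=\mathbb E_\theta(s\mid U=u)$. To define conditional laws at every key, fix a version under a reference point $\theta_0\in\Theta$ and reweight it by the likelihood ratio.

Take a window length $w\le n$, a level $b\ge1$ and a public interval $B_k$. In this subsection $B_k=\mathbb R$. Let $[v]_b$ be the projection of $v$ onto the ball of radius $b\sqrt w$. For $j=0,\dots,n-w$, worker $k$ forms

$$V_j=\sum_{i=j+1}^{j+w}g(Z_{ki};\theta)\mathbf 1\{U_{ki}\in B_k\},\qquad \psi_j=[V_j]_b-\mathbb E_\theta([V_j]_b\mid\text{keys}),$$

and then

$$\Psi_k=\frac1w\sum_j\psi_j,\qquad H_k=\frac1w\sum_j\mathbb E_\theta(\psi_jV_j^\top\mid\text{keys}).\tag{2}$$

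Clipping statistics of subsamples follows Smith (2011), and the conditional centring follows Künsch et al. (1989). Here the subsamples overlap, so that a slide leaves all but one of them intact.

For the remaining part of the score, let $J$ be the largest power of two not exceeding $b$. Cut the line into $J$ intervals of equal $F_{\theta_0}$-mass, and let $m_J(u;\theta)$ be the conditional mean of $s$ given that $U$ lies in the same interval as $u$. Put

$$\Phi_k=\sum_{i=1}^n m_J(U_{ki};\theta),\qquad I_J(\theta)=\mathrm{Var}_\theta\,m_J(U;\theta).$$

To *release a statistic at scale $\nu$*, each worker adds independent noise $C_0\kappa\nu\xi$ to each coordinate and sends the result, which we mark with a tilde. The variable $\xi$ is standard Laplace under (P) and standard normal otherwise. We set $\kappa=\sqrt{\log N}$ under (A) and $\kappa=1$ otherwise. Both $C_0$ and $C_1$ below are sufficiently large constants.

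An *update of $\theta$ at level $b$* releases $\Psi_k+\Phi_k$ at scale $b\sqrt w$ and $H_k$ at scale $w$. The Master then computes

$$\theta^+=\theta+\Big\{\sum_k\tilde H_k+NI_J(\theta)\Big\}^{-1}\sum_k\widetilde{(\Psi_k+\Phi_k)}.\tag{3}$$

To *round to mesh $r$* is to move to the nearest point of a fixed maximal $r$-separated subset of $\Theta$. The pilot estimate uses a bounded statistic $T$ whose mean identifies $\theta$, such as $T=XY$ in binary regression.

**Algorithm 1. The SWE algorithm.** Set $w=K$ under (P) and $w=\lceil\sqrt K\rceil$ under (C).

- **Round 1.** The workers release $T_k=\sum_iT(Z_{ki})$ at scale $w$. The Master minimizes $\|\mathbb E_\theta T-N^{-1}\sum_k\tilde T_k\|$ over $\Theta$ and rounds to mesh $r_1=N^{-1/2}(1+w/\sqrt n)$.
- **Round 2.** Update at level $b=C_1\sqrt{\log N}$ and round to mesh $r_2=\sqrt{\log N/N}$.
- **Round 3.** Update at level $b=(n/w)^{1/4}$ and output the result.

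### 2.3. The ASWE algorithm

If a block extends more than $w$ records beyond $B_k$ on both sides, a slide does not change (2) at all. To choose such intervals, the Master must predict ranks from keys. A single known rank predicts the ranks within distance $\ell$ with error about $\sqrt\ell$. One anchor therefore serves nearly $n^2$ records, or nearly $n$ workers.

The prediction can fail on atypical data. We test it privately before using it, following the propose-test-release method of Dwork and Lei (2009). Set

$$w=\lfloor n/\log^3N\rfloor,\qquad L=\lfloor w^2/(n\log^2N)\rfloor,\qquad \varepsilon_0=5\log N/w.$$

Divide the workers into consecutive groups of size $L$, the last of which may be smaller.

**Algorithm 2. The ASWE algorithm.**

- **Round 1.** The workers release $T_k$ at scale $\sqrt K$. The Master computes the pilot $\theta$ as before and rounds it to mesh $r=N^{-1/2}+\kappa/n$. The first worker $k_0$ of each group also sends an anchor $\tilde U$, drawn from the law proportional to
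$$\exp\big(-\varepsilon_0\,|\#\{i:U_{k_0i}\le u\}-n/2|\big)\,F_{\theta_0}(du).\tag{4}$$
- **Round 2.** For each worker $k$ of that group, put
$$\hat R(u)=(k_0-\tfrac12)n+N\{F_\theta(u)-F_\theta(\tilde U)\},\qquad B_k=\{u:(k-1)n+5w<\hat R(u)\le kn-5w\}.$$
Let $n_k^-$ and $n_k^+$ count the keys of worker $k$ below and above $B_k$. The workers release $v_k=\{2-\min(n_k^-,n_k^+)/w\}_+$ at scale $\sqrt K/w$. If $\sum_k\tilde v_k>w^2$, stop and output $\theta$.
- **Round 3.** Otherwise, update at level $b=C_1\sqrt{\log N}$ and output the result.

In both algorithms each worker sends a bounded number of real values.

## 3. Theoretical results

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$, $K$ or the protocol. Limits are taken as $N\to\infty$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. On a neighbourhood of $\Theta$, the function $\log p(y|x;\theta)$ has two continuous derivatives in $\theta$, which are bounded uniformly in $(z,\theta)$. The eigenvalues of $I(\theta)$ are at least $\lambda>0$.

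**Assumption 2.** The statistic $T$ is bounded, and $\|\mathbb E_\theta T-\mathbb E_{\theta'}T\|\ge\lambda\|\theta-\theta'\|$ on $\Theta$.

**Assumption 3.** The distribution function $F_\theta$ is continuous.

**Assumption 4.** Under $\theta^*$, we have $\operatorname{tr}\mathrm{Var}(s\mid U=u)\ge\lambda$ on some interval of keys with positive probability.

Assumptions 1 and 2 are smoothness and identifiability conditions. Assumption 3 excludes ties in the sample, although privacy is required on all data sets. Assumption 4 ensures that the keys do not carry all the information. It is used only for the converse.

**Theorem 1.** *Under Assumptions 1–3, the following hold, with the privacy statements valid for all large $N$.*

1. *If $K=o(N^{1/2})$, the SWE with Laplace noise satisfies (P) and is efficient.*
2. *If $K=o(N^{2/3})$, the SWE with Gaussian noise satisfies (C) and is efficient.*
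3. *If $K\le N^{3/4}/\log^5N$, the ASWE satisfies (A) and is efficient.*

*In each case $\sqrt N(\hat\theta-\theta^*)\to\mathcal N(0,I(\theta^*)^{-1})$ in distribution.*

For the converse, let $\mathcal U$ be the list of sorted keys, and define

$$G=\sum_{i=1}^Ng(Z_i;\theta),\qquad \Gamma(\theta)=\mathbb E_\theta\|\mathbb E_\theta(G\mid\Pi,\mathcal U)\|^2.$$

The quantity $\Gamma(\theta)$ is the trace of the Fisher information that the transcript adds to the keys.

**Theorem 2.** *Under Assumptions 1 and 3, every private protocol satisfies*

$$\sup_{\theta\in\Theta}\Gamma(\theta)\le\begin{cases}Cn^2&\text{under (P)},\\ Cn^3&\text{under (C)},\\ Cn^4\log^3N&\text{under (A)}.\end{cases}\tag{5}$$

*If Assumption 4 also holds and the estimator is efficient, then $K=o(N^{1/2})$ under (P), $K=o(N^{2/3})$ under (C), and $K=O\{(N\log N)^{3/4}\}$ under (A).*

A block carries information of order $n$. Hence (5) says that the whole system is worth at most about $n$, $n^2$ or $n^3$ workers, whatever its actual size.

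The first two bounds come from moving $n$ records from the top of the order to the bottom, which replaces every block. Under (A), such a move gives no useful bound once $n$ is much larger than $\log N$. We construct instead a random path of data sets that shifts the ranks by $n$ near one worker, while every data set on the path still resembles an independent sample.

The next result describes the error beyond the thresholds. Let $\mathcal R$ be the infimum of the $t$ for which some private protocol achieves $\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\theta-\theta\|>t)\le1/4$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that the key is a function of $X$. For all $n$ and $K$ with $N\ge2$,*

$$\mathcal R\asymp N^{-1/2}+n^{-1}\ \text{ under (P)},\qquad \mathcal R\asymp N^{-1/2}+n^{-3/2}\ \text{ under (C)}.$$

*Under (A),*

$$c\big(N^{-1/2}+n^{-2}\log^{-3/2}N\big)\le\mathcal R\le C\big(N^{-1/2}+n^{-2}\log^{18}N\big).$$

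In particular, under (P) or (C), machines of fixed capacity do not permit consistent estimation, however many of them there are.

## 4. Examples

Consider logistic or probit regression with bounded covariates, an intercept and a nonsingular matrix $\mathbb E XX^\top$. Assumption 1 holds on any compact convex $\Theta$ with nonempty interior. The success probability has a derivative bounded away from zero on bounded sets. Thus $T=XY$ satisfies $\langle\mathbb E_\theta T-\mathbb E_{\theta'}T,\theta-\theta'\rangle\ge c\|\theta-\theta'\|^2$, which gives Assumption 2.

The intercept coordinate of the score is at least $c$ when $Y=1$ and at most $-c$ when $Y=0$. Assumption 4 therefore holds whenever both responses have conditional probability bounded away from zero on an interval of keys with positive probability.

In Case III with a continuously distributed covariate as key, this is true for all keys, and Theorems 1–3 apply. In Case IV, suppose that $X^\top\gamma$ has a density that is bounded above and away from zero on an interval $(u_0,u_1)$ with $u_1>u_0+1$. The condition then holds on $(u_0+1,u_1)$, and Theorems 1 and 2 apply.

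For comparison, the vector of local gradient sums has $\ell_1$-sensitivity of order $K$ and $\ell_2$-sensitivity of order $\sqrt K$. Perturbing it directly gives total noise of order $K^{3/2}$ under (P) and $\kappa K$ otherwise. Efficiency requires this noise to be $o(\sqrt N)$. Table 1 summarizes the resulting limits.

**Table 1.** Threshold on $K$ for efficiency with sorted data. Logarithms are omitted in the last row.

| Privacy | Perturbed gradients | Optimal protocol |
|---|---|---|
| Pure | $N^{1/3}$ | $N^{1/2}$ |
| Concentrated | $N^{1/2}$ | $N^{2/3}$ |
| Approximate | $N^{1/2}$ | $N^{3/4}$ |

## 5. Conclusion

When data are distributed by sorting, the allocation itself consumes privacy. We have determined this cost under three notions of privacy and attained it with three rounds of communication. The cost arises because the block boundaries depend on the data and the individual messages are visible. Public cut points, or secure aggregation of the gradients, would avoid it.

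Several questions remain. Our bounds under (A) differ by logarithmic factors, and the tuning of the ASWE is designed for the proof rather than for realistic sample sizes. We have also assumed bounded scores, fixed budgets and a known covariate distribution. Finally, we do not know whether two rounds can attain the same thresholds.

## Appendix A. Proof of main results

Given $\mathcal U$, the sorted records are independent, and the vectors $g(Z_{ki};\theta)$ are bounded and centred under $\theta$. For $1\le j\le n$, let $G_k^j$ be their sum over the last $j$ records of block $k$, and write $G_k=G_k^n$. Let $\mathcal F_j$ be generated by $\mathcal U$ and by all records other than the last $j$ of each block. The following lemmas are proved in Appendix B.

**Lemma 1.** *Let $\theta\in\Theta$ be non-random and put $\Delta=\theta^*-\theta$. Suppose that $\Delta\to0$, $w\|\Delta\|^2=O(1)$, $w=o(n)$ and $b\to\infty$. Suppose that the $B_k$ are independent of the records given $\mathcal U$, and that with probability tending to one each block has at most $Cw$ keys outside $B_k$. Then*

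$$\sum_k\Psi_k=\sum_kH_k\Delta+\sum_ig(Z_i;\theta^*)+o_P(\sqrt N)+O\big\{N\|\Delta\|^2(1+\sqrt w\,e^{-cb^2})\big\},$$

$$\sum_kH_k=\sum_i\mathrm{Var}_{\theta^*}(s\mid U_i)+o_P(N).$$

*The same holds for a set of workers chosen independently of the data, with $N$ replaced by the number of their records.*

**Lemma 2.** *In Algorithm 2, let $n\ge\log^9N$ and let $\theta$ be non-random. Suppose that $\|\theta-\theta^*\|=O(N^{-1/2}+\kappa/n)$, or that the key is a function of $X$. With probability tending to one, all $v_k$ vanish and each block has at most $14w$ keys outside $B_k$.*

**Lemma 3.** *Put $\beta=2$ under (P) and $\beta=3$ under (C). Then $\sum_k\mathbb E\|\mathbb E(G_k^j\mid\Pi,\mathcal F_j)\|^2\le Cj^\beta$.*

**Lemma 4.** *Under (A), $\sum_k\mathbb E\|\mathbb E(G_k\mid\Pi,\mathcal U)\|^2\le Cn^4\log^3N$.*

### A.1. Proof of Theorem 1

*Privacy of the SWE.* We have $\|\psi_j\|\le2b\sqrt w$ and $\|\mathbb E_\theta(\psi_jV_j^\top\mid\text{keys})\|\le Cw$. A slide removes one window and adds one. A general replacement removes and adds at most $2w$ windows. The changes are therefore bounded as follows:

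$$\text{slide: }\ \|\Psi_k-\Psi_k'\|\le4b/\sqrt w,\quad\|H_k-H_k'\|\le C;$$

$$\text{replacement: }\ \|\Psi_k-\Psi_k'\|\le8b\sqrt w,\quad\|H_k-H_k'\|\le Cw.\tag{6}$$

The number of keys below a fixed cut point changes by at most one. Thus each cut point is crossed by at most one order statistic, and $\sum_k\|\Phi_k-\Phi_k'\|\le CJ\le Cb$. Each $T_k$ changes by at most $C$.

At most two blocks undergo a general replacement. By the choice of $w$, every vector released at scale $\nu$ has sensitivity at most $C\nu$, in $\ell_1$ under (P) and in $\ell_2$ under (C). Lemma B.1(a, c) gives privacy for large $C_0$.

*Privacy of the ASWE.* Put $L'=\lfloor w^2/\log^4N\rfloor$. The condition on $K$ gives $K\le n^3/\log^{20}N$. Hence, for large $N$, we have $n\ge\log^9N$ and there are at most $L'$ groups. The privacy proof uses only these two facts.

They imply $K\le LL'\le w^3/\log^9N$. The noise in $\sum_k\tilde v_k$ has standard deviation $C_0\kappa K/w$, so it exceeds $w^2$ in absolute value with probability at most $\delta/2$.

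Fix neighbours $D,D'$. Each $v_k$ changes by at most $1/w$. By Lemma B.1(a–c), the first two rounds have Rényi divergence at most

$$\alpha\{2L'\varepsilon_0^2+C/(C_0^2\log N)\},\qquad\text{where } L'\varepsilon_0^2\le25/\log^2N.$$

If $v_k(D)<1$, the windows removed and added by a slide lie outside $B_k$, so $\Psi_k$ and $H_k$ do not change. Thus, when $\sum_kv_k(D)\le2w^2$, at most $2w^2$ slides contribute. By (6), the releases of Round 3 then have $\ell_2$-sensitivities at most $Cb\sqrt w$ and $Cw$.

Modify $Q_D$ by running Round 3 on $D'$ whenever the test passes although $\sum_kv_k(D)>2w^2$. This changes $Q_D$ by at most $\delta/2$ in total variation. The modified law has divergence at most $C\alpha/(C_0^2\log N)$ from $Q_{D'}$ for large $N$. Lemma B.1(d), applied with $\delta/2$, proves (A).

*One update.* Let $\theta$ be as in Lemma 1. A Taylor expansion gives $\mathbb E_{\theta^*}m_J(U;\theta)=I_J(\theta)\Delta+O(\|\Delta\|^2)$. Also, $m_J(\cdot;\theta)$ is uniformly within $C\|\Delta\|$ of $m_J(\cdot;\theta^*)$, which tends to $m(\cdot;\theta^*)$ in $L^2$ by martingale convergence. Hence

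$$\sum_k\Phi_k=NI_J(\theta)\Delta+\sum_im(U_i;\theta^*)+o_P(\sqrt N)+O(N\|\Delta\|^2).$$

Put $\zeta=\kappa w\sqrt K/N$, the order of the noise in $N^{-1}\sum_k\tilde H_k$. If $\zeta\to0$, the matrix inverted in (3), divided by $N$, tends in probability to $\mathbb E\,\mathrm{Var}(s\mid U)+\mathrm{Var}\,m=I(\theta^*)$. Lemma 1 then shows that $\theta^+$ satisfies (1) up to the additional error

$$O_P\Big\{\|\Delta\|^2(1+\sqrt w\,e^{-cb^2})+\zeta\|\Delta\|+\kappa b\sqrt{w/n}\;N^{-1/2}\Big\}.\tag{7}$$

Now suppose that the starting point is random, has error $O_P(r)$, and has been rounded to mesh $r$. With probability arbitrarily close to one, it is one of a bounded number of non-random points within $O(r)$ of $\theta^*$. So (7) holds with $r$ in place of $\|\Delta\|$. This is Le Cam's discretization (Van der Vaart, 2000, Section 5.7).

*Efficiency of the SWE.* In both cases $w\le K$, $w=o(n)$, and $n\ge N^{1/3}$ for large $N$. By Assumption 2, the pilot has error $O_P(r_1)$. Moreover,

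$$wr_1^2\le\frac2n+2\Big(\frac wn\Big)^2\to0,\qquad \sqrt N\,r_1^2\le\frac2{\sqrt N}+2\Big(\frac wn\Big)^{3/2}\to0,\qquad\zeta\le r_1.$$

In Round 2 we have $\sqrt w\,e^{-cb^2}\le1$, so (7) gives error $O_P(r_2)$. Note that $wr_2^2\to0$. In Round 3, the three terms of (7), multiplied by $\sqrt N$, are of order at most $\log N/\sqrt n$, $r_1\sqrt{\log N}$ and $(w/n)^{1/4}$. All three tend to zero.

*Efficiency of the ASWE.* The pilot has error $O_P(r)$, and $wr^2$ and $\zeta$ tend to zero. By Lemma 2, the test passes with probability tending to one, and Lemma 1 applies. Since $n\ge N^{1/4}\log^5N$, we have $\sqrt N\,r^2\to0$. Furthermore,

$$\sqrt N\,\zeta r\le\kappa w/n+\kappa^2w/n^{3/2}\to0,\qquad \kappa b\sqrt{w/n}=O(\log^{-1/2}N).$$

Thus (7) is $o_P(N^{-1/2})$. ∎

### A.2. Proof of Theorem 2

Each message depends on at most one block, so independent blocks remain independent given $\Pi$. For $k\ne l$, the conditional means of $G_k$ and $G_l$ given $(\Pi,\mathcal U)$ therefore have expected inner product $\mathbb E\,G_k^\top G_l=0$. Hence $\Gamma=\sum_k\mathbb E\|\mathbb E(G_k\mid\Pi,\mathcal U)\|^2$, and Lemmas 3 and 4 give (5).

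Suppose that (1) holds, and work under $\theta^*$. Then $G/\sqrt N$ differs by $o_P(1)$ from a function of $(\Pi,\mathcal U)$. The fourth moments of $G/\sqrt N$ are bounded, so truncating this function gives

$$\mathbb E\operatorname{tr}\mathrm{Var}(G\mid\Pi,\mathcal U)=o(N).\tag{8}$$

By Assumption 4, $\mathbb E\|G\|^2\ge cN$. Thus $\Gamma(\theta^*)\ge cN/2$ for large $N$. Under (A) this yields $N\le Cn^4\log^3N$, which is the stated bound on $K$.

Under (P) or (C), the claim is equivalent to $K=o(n^{\beta-1})$. Suppose instead that $K\ge c_1n^{\beta-1}$ along a subsequence. Then $K\to\infty$. With probability tending to one, at least $cK$ blocks have all their keys in the interval of Assumption 4. Conditional independence and Lemma 3 give

$$\mathbb E\operatorname{tr}\mathrm{Var}(G\mid\Pi,\mathcal U)\ge\sum_k\mathbb E\operatorname{tr}\mathrm{Var}(G_k^j\mid\Pi,\mathcal F_j)\ge j(cK-Cj^{\beta-1}).$$

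Take $j=\lceil\eta n\rceil$ for a small constant $\eta>0$. The right side is then at least a constant multiple of $N$, which contradicts (8). ∎

### A.3. Proof of Theorem 3

Here $m=m_J=0$, so $G$ is the full score.

*Lower bounds.* For an event $E$ determined by $\Pi$,

$$\|\nabla_\theta\mathbb P_\theta(E)\|=\|\mathbb E_\theta(\mathbf 1_EG)\|\le\Gamma(\theta)^{1/2}.$$

Suppose that error $t$ is achieved, with $3t\le\operatorname{diam}\Theta$, and take $\theta,\theta'$ at distance $3t$. The event $\{\|\hat\theta-\theta\|\le t\}$ has probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. Therefore $1/2\le3t\sup\Gamma^{1/2}$. The lower bounds follow from (5) and $\Gamma\le CN$.

*Upper bounds.* The only step of A.1 that is not uniform in $\theta^*$ is the convergence of $m_J$, which is now unnecessary. We use only as many workers as the budget allows. Privacy is proved as before, since at most two of the selected blocks undergo a general replacement.

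Under (P) or (C), it suffices to consider sequences with $n\to\infty$, because $\Theta$ is bounded. Let $\eta\to0$ with $\eta\ge1/\log n$. Select $K'=\min(K,\lfloor\eta n^{\beta-1}\rfloor)$ workers at random, and run Algorithm 1 with $K'$ and $N'=nK'$ in place of $K$ and $N$.

If $K'<K$, the selection changes averages of bounded functions by $O_P(K'^{-1/2})$, and we add $K'^{-1/2}$ to $r_1$. The normalized matrix in (3) is still $I(\theta^*)+o_P(1)$, and $wr_1^2=O(1)$. Since $1/K'\le C(\eta N')^{-1/2}\le Cr_2$, Round 2 still has error $O_P(r_2)$. Round 3 then has error $O_P(N'^{-1/2})$. Consequently,

$$\mathcal R=O(N^{-1/2}+\eta^{-1/2}n^{-\beta/2}).$$

This holds however slowly $\eta$ tends to zero, so $\mathcal R/(N^{-1/2}+n^{-\beta/2})$ is bounded.

Under (A), the bound is trivial if $N$ is bounded or $n<\log^9N$. Otherwise, if there are at most $L'$ groups, Algorithm 2 has error $O_P(N^{-1/2}+\kappa^2/n^2)$ by (7).

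If there are more, select $L'$ complete groups at random and run Algorithm 2 on their $K'=LL'$ workers and $N'=nK'\asymp n^4/\log^{18}N$ records. Keep the original $N$ in all logarithms and in $\hat R$. The pilot has error of order $L'^{-1/2}\asymp\log^5N/n$, which we take as the mesh $r$. Then $wr^2\to0$ and $\zeta\le r$. By (7), the final error is $O_P(N'^{-1/2}+r^2)=O_P(n^{-2}\log^{10}N)$. ∎

## Appendix B. Proof of the auxiliary lemmas

We first record the standard facts about privacy that are used.

**Lemma B.1** (Dwork et al., 2006; McSherry and Talwar, 2007; Bun and Steinke, 2016).

- *(a) Adding independent Laplace noise of scale $\sigma$ to a vector of $\ell_1$-sensitivity $\tau$ gives (P) with $\varepsilon=\tau/\sigma$. Two normal laws with covariance $\sigma^2\mathrm{Id}$ and means at distance $\tau$ have $\mathrm D_\alpha=\alpha\tau^2/(2\sigma^2)$.*
- *(b) If $f_D(u)$ has sensitivity one, sampling from the law proportional to $e^{-\varepsilon_0f_D(u)}\mu(du)$ gives (C) with $\rho=2\varepsilon_0^2$.*
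- *(c) Bounds on the log-likelihood ratio, or on $\mathrm D_\alpha$, that hold in each round given any past add up over rounds.*
- *(d) If $\mathrm D_\alpha(Q\|Q')\le\rho\alpha$ for all $\alpha>1$, then $Q(E)\le\exp\{\rho+2\sqrt{\rho\log(1/\delta)}\}Q'(E)+\delta$ for every $\delta\in(0,1)$.*
- *(e) If $D$ and $D'$ differ in $j$ records, then $\mathrm{KL}(Q_D\|Q_{D'})$ is at most $j\varepsilon$ under (P) and at most $j^2\rho$ under (C).*

A protocol can be run on any $K$-tuple of blocks, even one that does not arise from sorting. For tuples $D,D'$ and a set $A$ of workers, let $D[D';A]$ be the tuple in which the workers of $A$ hold their blocks from $D'$ and the others hold those from $D$. Write $h^2(D,D')=1-\int\sqrt{dQ_D\,dQ_{D'}}$. The Hellinger distance $h$ satisfies the triangle inequality.

**Lemma B.2.**

- *(a) $\mathrm{KL}(Q_D\|Q_{D'})=\sum_k\mathrm{KL}(Q_D\|Q_{D[D';\{k\}]})$.*
- *(b) (Bar-Yossef et al., 2004.) $h^2(D,D[D';A])\le2h^2(D,D')$.*
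- *(c) Under (A), if $D,D'$ are neighbours and the sets $A_i$ are disjoint, then $\sum_ih^2(D,D[D';A_i])\le C$.*

**Proof.** Part (a) is the chain rule, with the terms grouped by sender.

With respect to a common measure, the transcript of $D[D';A]$ has a density of the form $\prod_{k\in A}q_k'\prod_{k\notin A}q_k$. Write $q_A$ and $q_{A^c}$ for the products over $A$ and its complement. Then

$$1-h^2(D,D')\le\int\sqrt{q_Aq_A'}\;\frac{q_{A^c}+q_{A^c}'}2\le\frac{1-h^2(D,D[D';A])+1}2,$$

which is (b).

For (c), we may assume that the $A_i$ are nonempty and partition the workers. Put $\Lambda_i=q'_{A_i}/q_{A_i}$. Within the set where $Q_D$ has positive density, let $E=\{\prod_i\Lambda_i<e^{-\varepsilon}/2\}$. Condition (A) gives $Q_D(E)\le Q_D(E)/2+\delta$, so $Q_D(E)\le2\delta$. Use $1-\sqrt x\le-\frac12\log x$ off $E$ and $1-\sqrt x\le1$ on $E$. This yields

$$\sum_ih^2(D,D[D';A_i])=\sum_i\mathbb E_{Q_D}(1-\sqrt{\Lambda_i})\le\tfrac12(\varepsilon+\log2)+2K\delta\le C.\qquad∎$$

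### B.1. Proof of Lemma 1

Condition on the keys and the intervals throughout. Put $e_j=V_j-[V_j]_b$, so that $\psi_j=V_j-e_j+\mathbb E_\theta e_j$. Under both $\theta$ and $\theta^*$, the vector $V_j$ is a sum of $w$ independent bounded terms, and its mean is $O(w\|\Delta\|)=O(\sqrt w)$. By Hoeffding's inequality, under both laws,

$$\mathbb E\|e_j\|^2\le Cwe^{-2cb^2}.\tag{9}$$

The conditional log-density of a record given its key has gradient $g$ and a bounded Hessian. Its likelihood ratio of $\theta^*$ to $\theta$ is therefore $1+a_i$, where $a_i=g(Z_i;\theta)^\top\Delta+O(\|\Delta\|^2)$ and $\mathbb E_\theta a_i=0$. Applying this to each term of $V_j$ gives

$$\mathbb E_{\theta^*}V_j=\mathbb E_\theta(V_jV_j^\top)\Delta+O(w\|\Delta\|^2).$$

Let $\Lambda=\prod(1+a_i)$, taken over the records of the window with keys in $B_k$. By independence,

$$\mathbb E_\theta\Big(\Lambda-1-\sum a_i\Big)^2=\prod(1+\mathbb E_\theta a_i^2)-1-\sum\mathbb E_\theta a_i^2\le Cw^2\|\Delta\|^4.$$

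Thus $\Lambda-1-V_j^\top\Delta$ has $L^2$ norm at most $Cw\|\Delta\|^2$. By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E_{\theta^*}e_j-\mathbb E_\theta e_j=\mathbb E_\theta(e_jV_j^\top)\Delta+O(w^{3/2}e^{-cb^2}\|\Delta\|^2).$$

Sum over the at most $N$ windows and divide by $w$. It follows that $\sum_k\mathbb E_{\theta^*}\Psi_k$ equals $\sum_kH_k\Delta$ up to the stated remainder.

It remains to treat the fluctuations. The sum of all the $V_j/w$ is $\sum_i\omega_ig(Z_i;\theta)$, where $0\le\omega_i\le1$ and $\omega_i=1$ for all but $O(Kw)$ records. After centring, it differs from $\sum_ig(Z_i;\theta^*)$ by a term of variance $O(Kw+N\|\Delta\|^2)=o(N)$. Each window overlaps fewer than $2w$ windows, so by (9) the sum of all the $e_j/w$ has variance $O(Ne^{-2cb^2})=o(N)$. This proves the first assertion.

Finally, (9) gives $\sum_kH_k=\sum_i\omega_i\mathrm{Var}_\theta(s\mid U_i)+O(Ne^{-cb^2})$. The conditional variance is uniformly Lipschitz in $\theta$, which proves the second assertion. All these bounds hold block by block, so they apply equally to a selected set of workers. ∎

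### B.2. Proof of Lemma 2

The variable $F_{\theta_0}(U)$ has a bounded density. With probability tending to one, any two keys are therefore separated by $F_{\theta_0}$-mass at least $N^{-3}$. The measure (4) then has total mass at least $N^{-3}e^{-\varepsilon_0}$. The points whose count differs from $n/2$ by more than $w$ have mass at most $N^{-5}$. By a union bound, with probability tending to one every anchor has pooled rank within $w$ of $(k_0-\frac12)n$.

By Bernstein's inequality and a union bound, with probability tending to one,

$$\big|N\{F_{\theta^*}(U_{(j)})-F_{\theta^*}(U_{(i)})\}-(j-i)\big|\le C\big\{\sqrt{(j-i)\log N}+\log N\big\}\quad\text{for all }i<j.$$

A group spans at most $\ell=\min(Ln,N)\le w^2/\log^2N$ ranks. The masses of an interval under $F_\theta$ and $F_{\theta^*}$ have ratio $1+O(\|\theta-\theta^*\|)$, and they are equal if the key is a function of $X$. Hence, for every key in the group,

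$$|\hat R(U_{(i)})-i|\le w+C\big\{\sqrt{\ell\log N}+\log N+\ell(N^{-1/2}+\kappa/n)\big\}\le2w.$$

The last step holds for large $N$, since $\ell N^{-1/2}\le\sqrt\ell$ and $\ell\kappa/n\le w/\log N$. Each block thus has between $3w$ and $7w$ keys on either side of $B_k$. ∎

### B.3. Proof of Lemma 3

Form $D'$ by replacing the $j$ largest records of $D$ with records whose keys lie below all others. By Assumption 3 this is almost surely possible, and the new records can be chosen as a function of $\mathcal U$.

Let $S_k$ denote the last $j$ records of block $k$. In $D'$, worker $k$ no longer holds them. They therefore do not occur anywhere in $D[D';\{k\}]$. Since $S_1,\dots,S_K$ are independent given $\mathcal F_j$, the conditional mutual information satisfies

$$\mathrm{MI}(S_k;\Pi\mid\mathcal F_j)\le\mathrm{MI}\big(S_k;\Pi\mid\mathcal F_j,(S_l)_{l\ne k}\big)\le\mathbb E\,\mathrm{KL}(Q_D\|Q_{D[D';\{k\}]}).$$

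By Lemmas B.2(a) and B.1(e), the sum of these bounds over $k$ is at most $Cj^{\beta-1}$.

Given $\mathcal F_j$, each coordinate of $G_k^j$ is centred and sub-Gaussian with variance proxy $Cj$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E\|\mathbb E(G_k^j\mid\Pi,\mathcal F_j)\|^2\le Cj\,\mathrm{MI}(S_k;\Pi\mid\mathcal F_j).$$

Summing over $k$ completes the proof. ∎

### B.4. Proof of Lemma 4

Put

$$q=\lceil4\log N\rceil,\qquad \ell=5nq,\qquad M=2\ell(\lfloor\log_2n\rfloor+1)\le Cn\log^2N.$$

The workers with $k\le M$ or $k\ge K-M$ contribute at most $CMn$ to the sum. Fix any other $k$.

*Step 1: a path of data sets.* Boundary $a$ separates workers $a$ and $a+1$. Its *gap* is the interval between the last key of worker $a$ and the first key of worker $a+1$. We measure gaps by their $F_\theta$-mass. For $0\le i\le\lfloor\log_2n\rfloor$, the left and right *zones* of index $i$ consist of the boundaries

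$$k-2(i\ell+l)\qquad\text{and}\qquad k+2(i\ell+l),\qquad l=1,\dots,\ell,$$

respectively.

Start from the sample $D_0=D$. At step $t=1,\dots,n$, use the two zones whose index is the exponent of $2$ in $t$, and form $D_t$ by making two changes to $D_{t-1}$:

- Insert a record drawn from the model, conditioned on its key lying in a gap of the left zone.
- Delete the last record before a uniformly chosen boundary of the right zone.

If these changes occur at boundaries $a$ and $a'$, then exactly the workers $a+1,\dots,a'$ slide. One record *passes* to the right across each boundary strictly between $a$ and $a'$.

Let $x_t$ be the total mass of the gaps of the left zone just before step $t$. Let $y_t$ be that of the right zone just after step $t$. Put $\Lambda_t=\prod_{t'\le t}y_{t'}/x_{t'}$ and $\Lambda_0=1$.

*Step 2: change of measure.* Let $\mu$ be the law of the sorted sample and $\mathsf P_t$ the kernel of step $t$. Define a reverse kernel $\mathsf P_t^*$ as follows. It inserts a record conditioned to lie in a gap of the right zone, and deletes the first record after a uniformly chosen boundary of the left zone. Then

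$$x_t\,\mu(dD)\,\mathsf P_t(D,dD')=y_t\,\mu(dD')\,\mathsf P_t^*(D',dD).$$

Indeed, restrict the product law of $N+1$ records to sorted tuples. For boundaries $a$ and $a'$ in the two zones, obtain $D$ by omitting rank $an+1$ and $D'$ by omitting rank $a'n+1$. Both sides equal $N!/\ell$ times the sum over $(a,a')$ of the resulting measures.

Iterating this identity, as in the path reversal argument of Crooks (1998), gives

$$\mathbb E\{f(D_t)/\Lambda_t\}=\mathbb Ef(D)\qquad\text{for all }f\ge0.\tag{10}$$

*Step 3: the weights are bounded.* Write the mass between the original ranks $i$ and $i+1$ as $E_i/\Sigma$, where $E_0,\dots,E_N$ are independent standard exponentials with sum $\Sigma$.

Consider a boundary $a$ in any zone, and let $\nu\le n$ be the number of times that worker $a$ has lost its last record. Nothing is inserted or deleted at boundary $a-1$, so the current last record of worker $a$ has original rank $an-\nu$. Suppose that nothing has yet happened at boundary $a$, or that the latest event there was a pass. Then its gap has mass $E_{an-\nu}/\Sigma$, and a deletion at $a$ adds $E_{an-\nu-1}/\Sigma$ to it.

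Between two integers with the same exponent of $2$ lies one with a larger exponent. So between two uses of a zone, a pair of zones farther out is used, and a record passes across every boundary of the first zone. At each use, all gaps of the zone therefore have the form just described, with indices smaller than any counted earlier at the same boundary. Different boundaries use the disjoint index ranges $[an-n,an]$.

It follows that $\Sigma x_t$ and $\Sigma y_t$ are sums of $\ell$ and $\ell+1$ exponentials that have not been counted before. Their indices depend only on previously counted exponentials and on independent random choices. Hence all these sums are independent, with Gamma laws of shapes $\ell$ and $\ell+1$. Consequently,

$$\mathbb E\Lambda_t^q=\Big(\prod_{i=1}^q\frac{\ell+i}{\ell-i}\Big)^t\le\exp\Big(\frac{2nq^2}{\ell-q}\Big)\le e^{q/2}.$$

By Markov's inequality and a union bound,

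$$\mathbb P\big(\max_t\Lambda_t>e\big)\le ne^{-q/2}\le1/N.\tag{11}$$

*Step 4: the length of the path.* For a data set $D$, let $D^+$ be a neighbour in which the largest record is replaced by one below all others. Let $D^-$ be a neighbour in which the smallest is replaced by one above all others. Put

$$f_k^+(D)=h^2\big(D,D[D^+;(k,k+M]]\big),\qquad f_k^-(D)=h^2\big(D,D[D^-;(k-M,k]]\big).$$

Group the indices $k$ by their residue modulo $M$. Lemma B.2(c) then gives

$$\sum_k\{f_k^+(D)+f_k^-(D)\}\le CM.\tag{12}$$

Consider the tuple that agrees with $D_{t-1}$ on the workers up to $k$ and with $D_t$ on the others. It equals both $D_{t-1}[D_{t-1}^+;(k,a']]$ and $D_t[D_t^-;(a,k]]$. By Lemma B.2(b) and the triangle inequality,

$$h(D_{t-1},D_t)\le\sqrt{2f_k^+(D_{t-1})}+\sqrt{2f_k^-(D_t)}.$$

Sum over $t$ and apply the Cauchy–Schwarz inequality. Using (10) on the event $\{\max_t\Lambda_t\le e\}$ and (11) off it, we obtain

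$$\mathbb Eh^2(D,D_n)\le4en^2\,\mathbb E\{f_k^+(D)+f_k^-(D)\}+1/N.$$

Let $D^\dagger=D[D_n;\{1,\dots,k\}]$ and $\eta_k=\mathbb Eh^2(D,D^\dagger)$. Lemma B.2(b) and (12) give

$$\sum_k\eta_k\le Cn^2M.\tag{13}$$

Worker $k$ has slid $n$ times, so $D^\dagger$ contains no record of the original block $k$. The random choices along the path depend on $D$ only through its keys. Hence, given $\mathcal U$, the tuple $D^\dagger$ is independent of that block.

*Step 5: from distance to information.* Clip one coordinate of $G_k$ at $\tau=C\sqrt{n\log N}$, centre it given $\mathcal U$, and call the result $\bar G$. Then $|\bar G|\le2\tau$. By Hoeffding's inequality, it differs from the original coordinate by at most $1/N$ in mean square.

Let $\phi=\mathbb E(\bar G\mid\Pi,\mathcal U)$, taking a version bounded by $2\tau$. Put $f=\bar G\phi$ and $v=\mathbb E\phi^2=\mathbb Ef$. Let $\mathbb E^\dagger$ denote expectation when $\Pi$ is drawn from $Q_{D^\dagger}$ instead of $Q_D$. By Step 4, $\mathbb E^\dagger f=0$, and the two joint laws of $(D,D^\dagger,\Pi)$ have squared Hellinger distance $\eta_k$.

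The Cauchy–Schwarz inequality gives $v^2\le4\eta_k(\mathbb Ef^2+\mathbb E^\dagger f^2)$. Also,

$$\mathbb E^\dagger f^2\le2\mathbb Ef^2+4\|f\|_\infty^2\eta_k,\qquad \mathbb Ef^2\le4\tau^2v,\qquad\|f\|_\infty\le4\tau^2.$$

Thus $v^2\le C\eta_k(\tau^2v+\tau^4\eta_k)$, which implies $v\le C\tau^2\eta_k$. Summing over coordinates and workers and using (13), we conclude that

$$\sum_k\mathbb E\|\mathbb E(G_k\mid\Pi,\mathcal U)\|^2\le Cn^3M\log N+CMn+C\le Cn^4\log^3N.\qquad∎$$
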